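# A Short Proof of the Utility Guarantee for Differentially Private Implicit Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—DPIMF, a method of Ran, Ye, Huang, Xu and Hu, learns recommendation profiles by minimizing a quadratic loss with Laplace noise on its coefficients. Its main theorem bounds the expected excess loss of four perturbation strategies. We give a short proof based on one observation: when the optimality inequalities for a noise sample and its negative are added, the noise at the true minimizer cancels. The resulting bound holds for all noise scales and has smaller constants. The theorem as originally stated is false for some parameters, because it omits the regularizer noise and the sampling error and misstates the dependence on profile size. We prove corrected bounds for all parameters and recover the four stated bounds, with their exact constants, under explicit conditions. Counterexamples show that the omitted terms are necessary up to constant factors. We also give a short privacy proof that covers importance sampling.**

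## I. Introduction

Recommender systems are often trained on implicit feedback, a binary record of which users interacted with which items. When several parties train a model together, the profiles they exchange can reveal this record. DPIMF [1] protects it by adding noise to three parts of the loss: the linear term, the quadratic term and the regularization weight. Its main result, Theorem 5 of [1], bounds the resulting loss of utility.

The proof in [1], the only one we know, uses two lemmas. It separates the noise at the true minimizer from the noise at the private minimizer, treats their expectations differently, and then computes a bound for each strategy. Two contributions are lost along the way. Eq. (40) of [1] discards the regularizer noise, although the private minimizer depends on it. The case with importance sampling ignores the sampling error.

We instead solve the problem twice, with noise $Z$ and with noise $-Z$. One deterministic inequality bounds the sum of the two excess losses, and the two have the same distribution. This paper makes three contributions.

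1) We prove in a few lines a utility bound that covers every way of allocating the noise (Theorem 1). The argument uses no lemma of [1].
2) We account for importance sampling in both privacy and utility (Theorems 2 and 3), and deduce the four bounds of [1] (Corollary 1).
3) We show that those four bounds cannot be proved without conditions, since each has a counterexample (Theorem 4). Our unconditional bounds are therefore a corrected form of the main theorem.

Section II fixes the setting, and Section III contains the main proof. Section IV derives the guarantees for DPIMF, and Section V examines their limits. Sections VI and VII discuss earlier work and conclude.

## II. Preliminaries and Problem Formulation

### A. Implicit Matrix Factorization

Let $U$ be a set of $n$ users with fixed profiles $p_u\in\mathbb R^d$, and let $c=\max_{u,j}|p_{uj}|>0$. Fix an item $i$, let $U_i$ be the set of users who interacted with it, and put $\tilde U_i=U\setminus U_i$. For $\alpha\in[0,1]$ and $\lambda>0$, the complementary loss of [1] is

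$$L(q)=\sum_{u\in U_i}(p_u^Tq-1)^2+\alpha\sum_{u\in\tilde U_i}(p_u^Tq)^2+\lambda m\|q\|^2,\qquad m=|U_i|+\alpha|\tilde U_i|. \tag{1}$$

Unmarked norms are Euclidean. We assume $m>0$, since otherwise $L\equiv0$. Expanding gives

$$L(q)=q^TGq-2g^Tq+\lambda m\|q\|^2+|U_i|,$$

where $g=\sum_{U_i}p_u$ and $G=\alpha\sum_Up_up_u^T+(1-\alpha)\sum_{U_i}p_up_u^T$. The matrix $A=G+\lambda mI$ is positive definite, so $L$ has a unique minimizer $q^*$. We write

$$N=\lambda^{-1/2},\qquad \rho=\sqrt d\,N,\qquad C=\{q:\|q\|\le N\}.$$

### B. Differential Privacy and Objective Perturbation

A mechanism is $\varepsilon$-differentially private ($\varepsilon$-DP) if the probabilities of any output event on neighboring inputs differ by a factor of at most $e^\varepsilon$ [3]. A Laplace variable of scale $s$ has density $e^{-|x|/s}/(2s)$, mean absolute value $s$ and second moment $2s^2$. Scale zero means no noise.

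DPIMF outputs

$$\bar q\in\arg\min_{q\in C}\,\{L(q)+Z(q)\},\qquad Z(q)=q^TBq-b^Tq+\lambda\eta\|q\|^2, \tag{2}$$

with ties broken by a fixed measurable rule. The entries of $b$, $B$ and $\eta$ are Laplace with scales $s_1$, $s_2$ and $s_3$, respectively. They are independent, except that the symmetric variant copies the upper triangle of $B$ into the lower one.

With *importance sampling*, each $u\in U_i$ enters a sample $S$ independently with probability $1/w_u$. The weights $w_u\ge1$ do not depend on the feedback. The coefficients $g$, $G$ and $m$ are then replaced by

$$\sum_{u\in S}w_up_u,\qquad \alpha\sum_{u\in U}p_up_u^T+(1-\alpha)\sum_{u\in S}w_up_up_u^T,\qquad \alpha n+(1-\alpha)|S|. \tag{3}$$

Taking all $w_u=1$ gives the unsampled method.

### C. Problem Formulation

Let $|M|$ denote the sum of $|M_{jl}|$ over the independently perturbed positions: all of them, or only $j\le l$ in the symmetric variant. Define the sensitivities

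$$\Delta=\max_u(1+\|p_u\|_1)^2,\qquad \Delta_2=(1-\alpha)\max_u|p_up_u^T|.$$

Split the budget as $\varepsilon_j=\beta_j\varepsilon$, with $\beta_j>0$ and $\beta_1+\beta_2+\beta_3=1$. Table I lists the four strategies. Strategy $\mathcal M_3$ uses symmetric noise, and $\mathcal M_4$ uses $\alpha=1$ with importance sampling.

TABLE I: Noise scales $s_j$ and the constants $\sigma_j$ of Eq. (5).

| | $s_1$ | $s_2$ | $s_3$ | $\sigma_1$ | $\sigma_2$ |
|---|---|---|---|---|---|
| $\mathcal M_1$ | $\Delta/\varepsilon$ | $\Delta/\varepsilon$ | $\Delta/\varepsilon$ | $c(d+1)^2/\varepsilon$ | $c(d+1)^2/\varepsilon$ |
| $\mathcal M_2$ | $2cd/\varepsilon_1$ | $\Delta_2/\varepsilon_2$ | $(1-\alpha)/\varepsilon_3$ | $s_1$ | $(1-\alpha)cd^2/\varepsilon_2$ |
| $\mathcal M_3$ | $2cd/\varepsilon_1$ | $\Delta_2/\varepsilon_2$ | $(1-\alpha)/\varepsilon_3$ | $s_1$ | $(1-\alpha)cd(d+1)/(2\varepsilon_2)$ |
| $\mathcal M_4$ | $2cd/\varepsilon$ | $0$ | $0$ | $s_1$ | $0$ |

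In $\mathcal M_4$, the eigenvalues of the quadratic part are also raised to a small threshold $\xi$. That part equals $A\succeq\lambda nI$, so the step has no effect for $\xi\le\lambda n$, which we assume.

Write $\mathcal E=\mathbb E[L(\bar q)-L(q^*)]$. Theorem 5 of [1] asserts that $\mathcal E\le\gamma_k$ under $\mathcal M_k$, where, with $K=\sqrt2\,cdN/\varepsilon$,

$$\begin{aligned}
\gamma_1&=K\Big(N+\frac2{\sqrt d}\Big)(d+1)^2, &
\gamma_2&=K\Big(\frac{Nd^2(1-\alpha)}{\beta_2}+\frac{4\sqrt d}{\beta_1}\Big),\\
\gamma_3&=K\Big(\frac{Nd(d+1)(1-\alpha)}{2\beta_2}+\frac{4\sqrt d}{\beta_1}\Big), &
\gamma_4&=4K\sqrt d .
\end{aligned} \tag{4}$$

In the notation of Table I, these are a single expression:

$$\gamma_k=\sqrt2\,(\rho^2\sigma_2+2\rho\,\sigma_1). \tag{5}$$

## III. The Reflection Argument

*Theorem 1:* For every data set and all $s_1,s_2,s_3\ge0$, with either form of $B$, the output of Eq. (2) satisfies

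$$\mathcal E\le\rho^2s_2+\sqrt2\,\rho\,s_1+\tfrac12s_3. \tag{6}$$

*Proof:* If $\|q\|\ge N$, then $L(q)\ge m\ge L(0)$. Hence $\|q^*\|<N$. Let $x$ and $y$ be the outputs for the noise $Z$ and the noise $-Z$. By optimality,

$$L(x)+Z(x)\le L(q^*)+Z(q^*),\qquad L(y)-Z(y)\le L(q^*)-Z(q^*).$$

Add these inequalities and apply Cauchy–Schwarz:

$$\begin{aligned}
L(x)+L(y)-2L(q^*)&\le\langle B,\,yy^T-xx^T\rangle-b^T(y-x)+\lambda\eta(\|y\|^2-\|x\|^2)\\
&\le\sqrt2N^2\|B\|_F+2N\|b\|+|\eta|.
\end{aligned}$$

Here we used $\|yy^T-xx^T\|_F^2=\|x\|^4+\|y\|^4-2(x^Ty)^2\le2N^4$.

Since $Z$ and $-Z$ have the same law, the left side has mean $2\mathcal E$. On the right, $\mathbb E|\eta|=s_3$, and second moments give $\mathbb E\|B\|_F\le\sqrt2\,ds_2$ and $\mathbb E\|b\|\le\sqrt{2d}\,s_1$. Divide by two. ■

**Remark**. The argument applies to any continuous loss and its minimizer over $C$. The appendix of [1] writes $\mathcal M_1$ with the original loss $L^{\mathrm O}$, obtained by replacing $\tilde U_i$ with $U$ in Eq. (1). Theorem 1 holds verbatim for $L^{\mathrm O}$, provided the excess is also measured in $L^{\mathrm O}$. Measured in $L$, it need not vanish with the noise: for one interacting user and $d=p_u=\lambda=\alpha=1$, the two minimizers are $1/4$ and $1/2$.

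## IV. Theoretic Analyses

### A. Privacy Analysis

We use the setting of the privacy proof in [1]: one update of all item profiles, with user profiles fixed, where neighboring feedback matrices differ in one entry.

Including user $u$ with weight $w$ shifts the coefficients $(2g,G,m)$. After each block is divided by its noise scale, the shift has $\ell_1$ norm

$$\phi_u(w)=\frac{2w\|p_u\|_1}{s_1}+\frac{(1-\alpha)\,w\,|p_up_u^T|}{s_2}+\frac{1-\alpha}{s_3},$$

where the last two terms are absent if $\alpha=1$. With this privacy profile and target $\varepsilon$, the sampler of [1, Problem 1] takes the largest weights satisfying

$$1+\frac{e^{\phi_u(w_u)}-1}{w_u}\le e^\varepsilon. \tag{7}$$

Every row of Table I gives $\phi_u(1)\le\varepsilon$, so unit weights always qualify.

*Theorem 2:* For any weights satisfying Eq. (7), the update is $\varepsilon$-DP.

*Proof:* See Appendix A. ■

This is Theorem 3 of [1]. By chaining, a change of $r$ entries, such as a user's whole row, costs at most $r\varepsilon$. We make no stronger claim for whole rows.

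### B. Utility Analysis

Theorem 1 covers $\mathcal M_1$, $\mathcal M_2$ and $\mathcal M_3$. Applied conditionally on the sample, it also bounds the excess of $\mathcal M_4$ in the *sampled* loss over $C$ by $\gamma_4/2$. For the true loss, one further term is needed.

*Theorem 3:* For every data set and all weights $w_u\ge1$, strategy $\mathcal M_4$ satisfies

$$\mathcal E\le\tfrac12\gamma_4+V,\qquad V=\sum_{u\in U_i}(w_u-1)\,p_u^TA^{-1}p_u. \tag{8}$$

Moreover, $V\le\rho\max_u(w_u-1)\|p_u\|$.

*Proof:* See Appendix B. ■

*Corollary 1:* For $k\le3$, the stated bound $\mathcal E\le\gamma_k$ holds whenever

$$s_1\le\sigma_1,\qquad s_2\le\sigma_2,\qquad s_3\le\gamma_k/2. \tag{9}$$

For $k=4$, it holds whenever $V\le\gamma_4/2$.

*Proof:* Eqs. (5), (6) and (9) give $\mathcal E\le\gamma_k/\sqrt2+\gamma_k/4<\gamma_k$. The case $k=4$ follows from Eq. (8). ■

The conditions can be checked as follows.

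- The first two conditions in Eq. (9) hold when $d^{-2}\le c\le1$. Indeed, the entries of $p_up_u^T$ are then at most $c^2\le c$ in absolute value. Also $\Delta\le(1+cd)^2$, and $c(d+1)^2-(1+cd)^2=(1-c)(cd^2-1)\ge0$.
- For $\mathcal M_1$, the third condition then holds if $\lambda\le3d$, since this gives $\rho^2+2\rho\ge\sqrt2$.
- For $\mathcal M_2$ and $\mathcal M_3$, it holds if $(1-\alpha)\beta_1\le2\sqrt2\,cd\rho\beta_3$, since $\gamma_k/2\ge\sqrt2\rho\sigma_1$.
- For $\mathcal M_4$, it suffices that $(w_u-1)\|p_u\|\le\sqrt2s_1$ for all $u$. This is implied by $\max_u\phi_u(w_u)\le2\sqrt2$.

The experiments of [1] report $(d,\lambda)=(20,0.07),(16,1),(8,1)$, with $\alpha=0.8$ and $\beta=(0.1,0.8,0.1)$. These settings satisfy Eq. (9) for every $c\in[d^{-2},1]$. The value of $c$ is not reported there, although Eq. (18) of [1], which takes $\Delta_2=(1-\alpha)d^2$, presumes $c\le1$.

## V. Evaluation of the Conditions

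We now show that the additional terms in Eqs. (6) and (8) reflect actual losses of the algorithm.

*Theorem 4:*

(a) Let $d\ge2$ and $t=\max\{s_3,N^2s_2\}\ge1$. Suppose that all $n$ users interact with the item, that $p_1=-p_2=ce_1$, and that all other profiles are zero. For $n=\max\{2,\lceil t\rceil\}$, the unsampled method has $\mathcal E>t/15$.

(b) Under $\mathcal M_4$, replace each user of any data set by $r$ copies with the same feedback and weight. Then $V$ and $\gamma_4$ are unchanged, and $\liminf_{r\to\infty}\mathcal E\ge V$.

*Proof:* See Appendix C. ■

Thus the condition $s_3\le\gamma_k/2$ cannot be relaxed by more than a factor of 30, nor the condition $V\le\gamma_4/2$ by more than a factor of 2. The scales of Table I do not depend on $n$ in the family of part (a), which yields the first two counterexamples below.

*1) The Effect of Regularizer Noise:* Take $c=\varepsilon=1$. Under $\mathcal M_1$, we have $s_3=4$, while $\gamma_1\to0$ as $\lambda\to\infty$. Under $\mathcal M_2$ or $\mathcal M_3$, take $\alpha<1$ and $\beta_1=\beta_2$, and let $\beta_3\to0$. Then $s_3\to\infty$, while $\gamma_2$ and $\gamma_3$ stay bounded. Each of the first three stated bounds therefore fails.

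*2) The Effect of Profile Size:* Take $\alpha<1$ and $k\le3$, and let $c\to\infty$. Then $s_2$ grows like $c^2$, whereas $\gamma_k$ grows like $c$. The stated bound again fails.

*3) The Effect of Importance Sampling:* Fix any $\varepsilon>0$, and take $d=1$ and $\lambda=j^{-2}$ for an integer $j$. Use one user with profile $1$ and $j^2$ users with profile $1/j$, all interacting. Then $c=1$, $A\le4$ and $\gamma_4=4\sqrt2\,j/\varepsilon$.

The small profiles have $\phi_u(w)=w\varepsilon/j$. The weight $w=24j/\varepsilon$ gives $\phi_u=24$, so it satisfies Eq. (7) once $j$ is large. The sampler's weights are at least this large. Hence, for large $j$,

$$V\ge\frac{6j}{\varepsilon}-\frac14>\gamma_4.$$

Replication leaves Eq. (7) unchanged, so part (b) refutes the fourth stated bound.

These examples use extreme parameters. They limit what can be proved in general and do not contradict the experiments of [1].

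## VI. Related Work

The closest work is that of Ran et al. [1], to whom the loss, the four strategies and the target bounds are due. DPIMF is also presented in [2]. We have seen only the abstract of that paper, and our comments concern [1]. Our proof shares three elementary steps with [1]: bounding $q^*$ through $L(0)$, comparing the output with $q^*$, and estimating the noise by Cauchy–Schwarz and second moments. The pairing replaces their splitting of the expectation and improves the quadratic and linear constants by factors of $\sqrt2$ and $2$. Eq. (5) then replaces the separate calculations.

Objective perturbation was developed by Chaudhuri et al. [4] and Kifer et al. [5]. Talwar et al. [6] bounded its excess risk by the Gaussian width of the feasible set. Adding Laplace noise to the coefficients of a polynomial loss is the functional mechanism of Zhang et al. [7]. Cortild and Cartis [8] recently studied positive semidefinite quadratic perturbations, a different mechanism with approximate privacy guarantees. The sampling constraint in Eq. (7) is due to Fay et al. [9]. Our Theorem 2 is a direct specialization of [7] and [9], included for completeness.

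Pairing a sample with its negative is the antithetic-variates idea of Hammersley and Morton [10]. It also underlies the identity between the Gaussian width of a set and half that of its difference set [11]. Bounding the cost of a perturbation by its size times a diameter is familiar from Kalai and Vempala [12]. We claim only the application of these ideas to DPIMF, together with the corrections and lower bounds.

## VII. Conclusion

Adding the optimality inequalities for two opposite noise samples gives one utility bound for all noise allocations in DPIMF. Importance sampling contributes one explicit variance term. These bounds hold for all parameters and imply the four bounds of [1] under the conditions of Corollary 1. Without conditions, each of those four bounds is false.

## Appendix

### A. Proof of Theorem 2

*Proof:* Suppose entry $(u,i)$ changes from $0$ to $1$. Condition on all other sampling decisions, and put $\pi=1/w_u$ and $\phi=\phi_u(w_u)$. Only the coefficients of item $i$ are affected. Blocks without noise occur only for $\alpha=1$, when they do not depend on the feedback.

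Let $f$ be the joint density of the noisy coefficients before the change. Afterwards it is $f'=(1-\pi)f+\pi f(\cdot-\delta)$, where $\delta$ has scaled $\ell_1$ norm $\phi$. The triangle inequality in the Laplace exponent gives

$$1-\pi+\pi e^{-\phi}\le f'/f\le1-\pi+\pi e^{\phi}.$$

The upper bound is at most $e^\varepsilon$ by Eq. (7). The product of the two bounds is at least $1$, because $e^\phi+e^{-\phi}\ge2$. So the lower bound is at least $e^{-\varepsilon}$.

The released profiles, with or without spectral truncation, are functions of the noisy coefficients. Integrating over an output event and averaging over the other sampling decisions proves the claim. ■

### B. Proof of Theorem 3

*Proof:* For $\alpha=1$, sampling changes only $g$ in Eq. (3). The objective is therefore $L(q)-(b+z)^Tq$, where

$$z=2\sum_{u\in U_i}(w_u\mathbf 1_{u\in S}-1)\,p_u.$$

The scalar factors are independent, with mean $0$ and variance $w_u-1$. Hence $\frac14\mathbb E[z^TA^{-1}z]=V$.

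Put $h=\bar q-q^*$, so that the excess loss is $h^TAh$. First-order optimality at $\bar q$, in the direction of $q^*\in C$, gives $2h^TAh\le(b+z)^Th$. Completing the square,

$$h^TAh\le b^Th+(z^Th-h^TAh)\le b^Th+\tfrac14z^TA^{-1}z.$$

Since $\mathbb E[b^Th]=\mathbb E[b^T\bar q]\le N\sqrt{2d}\,s_1=\gamma_4/2$, Eq. (8) follows.

For the last claim, put $\ell_u=p_u^TA^{-1}p_u$. From $A=\sum_Up_up_u^T+\lambda nI$ we get $\sum_U\ell_u\le d$ and $\ell_u\le N^2\|p_u\|^2/n$. Thus $\ell_u\le N\|p_u\|\sqrt{\ell_u/n}$. Multiply by $w_u-1$ and sum, using $\sum_U\sqrt{\ell_u/n}\le\sqrt d$. ■

### C. Proof of Theorem 4

*Proof:* (a) Here $g=0$ and $m=n$. So $q^*=0$, and the excess loss is at least $\lambda n\|\bar q\|^2$. The coefficient of $q_2^2$ in $L+Z$ is $\lambda(n+N^2B_{22}+\eta)$. When it is negative, no interior point of $C$ is a minimizer, and the excess loss is at least $n$.

The variables $N^2B_{22}$ and $\eta$ are independent Laplace variables. One has scale $t$ and is below $-n$ with probability $\frac12e^{-n/t}$. The other is nonpositive with probability at least $\frac12$. Since $1\le n/t\le2$,

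$$\mathcal E\ge\frac n4e^{-n/t}\ge\frac{t}{2e^2}>\frac t{15}.$$

(b) Replication multiplies $A$ and $g$ by $r$, and leaves $q^*$, $V$ and $\gamma_4$ unchanged. The sampling error $z_r$ is a sum of $r$ independent copies of the vector $z$ from Appendix B.

The unconstrained perturbed minimizer is $q^*+A^{-1}(b+z_r)/(2r)$. It tends in probability to $q^*$, which is interior to $C$. With probability tending to one it therefore equals $\bar q$, and the excess loss equals

$$\frac14\Big(\frac{b+z_r}{\sqrt r}\Big)^TA^{-1}\Big(\frac{b+z_r}{\sqrt r}\Big).$$

By the central limit theorem, the excess loss converges in distribution to $\frac14\zeta^TA^{-1}\zeta$, where $\zeta$ is a centered Gaussian vector with the covariance of $z$. This limit has mean $V$. The excess loss is nonnegative, so Fatou's lemma for convergence in distribution gives $\liminf\mathcal E\ge V$. ■
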